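# CONVERGENCE OF NON-STATIONARY SOR MULTISPLITTING METHODS FOR HERMITIAN INDEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-stationary multisplitting methods with P-regular splittings and scalar weights are known to converge for hermitian positive definite matrices. The converse is studied here for SOR splittings whose relaxation parameters, in $(0,2)$, may depend on the unknown. The matrix is assumed to be nonsingular and hermitian, with positive diagonal, and to satisfy an irrationality condition. This condition holds for almost every irreducible matrix, real or complex, with positive principal minors of orders one and two. It is shown that some method of this kind converges, with one exception: none converges if the matrix is real up to diagonal scaling and has exactly one negative eigenvalue. For real matrices, the same alternative is obtained for asynchronous methods with a periodic schedule.

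## 1. Introduction

We consider parallel iterations for a linear system

$$Ax=b,\tag{1.1}$$

where $A\in\mathbb C^{n\times n}$ is nonsingular and hermitian. The number of negative eigenvalues of $A$ is denoted by $\nu(A)$.

A multisplitting, in the sense of O'Leary and White [12], is given by splittings

$$A=F_j-G_j,\qquad \det F_j\ne0,\qquad 1\le j\le r,\tag{1.2}$$

and by weighting matrices. Here the weights are always scalar, $E_j=\alpha_jI$, and in the synchronous case $\alpha_j>0$ and $\sum_j\alpha_j=1$. In the non-stationary method, processor $j$ carries out $q(l,j)\ge1$ local iterations at step $l$, and the results are averaged. We call the integers $q(l,j)$ the *counts*. Put $T_j=F_j^{-1}G_j$ and $P_jx=T_jx+F_j^{-1}b$.

**Algorithm 1** (Non-stationary multisplitting). Given $x^{(0)}$, compute for $l=0,1,2,\dots$

$$x^{(l+1)}=\sum_{j=1}^r\alpha_jP_j^{\,q(l,j)}x^{(l)}.\tag{1.3}$$

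The algorithm is called *convergent* if it tends to the solution of (1.1) from every initial vector.

The iteration given by one P-regular splitting converges if and only if $A$ is positive definite. For the Gauss–Seidel and SOR methods this is the theorem of Reich [15] and Ostrowski [14]; see [13] for extensions. Composing different P-regular iterations does not help when $A$ is indefinite, because each of them decreases the quadratic form of the error. The same mechanism shows that coordinate descent avoids strict saddle points [8]. A related obstruction, for hermitian splitting matrices, is given by Wathen [16].

For multisplittings, the sufficiency of positive definiteness was proved in [12] when $q(l,j)=1$. Castel, Migallón and Penadés [3, Theorems 3.3 and 4.1] proved it for arbitrary counts and for asynchronous iterations; see also [10] for non-scalar weights. The single-splitting result from which [3] starts is an equivalence, whereas these theorems give one implication. In this paper we study how far they can be turned into equivalences.

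Our main result is Theorem 3.4. Suppose that $A$ has positive diagonal and satisfies the irrationality condition (I) of Section 2, and allow SOR splittings with one relaxation parameter for each unknown. If $A$ is real, then

$$\text{some SOR multisplitting method converges}\iff \nu(A)\neq1 .$$

Thus convergence rules out one negative eigenvalue, and it rules out nothing else. If $A$ cannot be made real by a diagonal scaling, even this exception disappears. When $\nu(A)\ge2$, any weights can be prescribed, provided that $r\ge n+1$, and the counts can be taken periodic. We know of no earlier characterization of this kind.

These are existence results. For $\nu(A)\geq2$ our relaxation parameters are close to $0$ or $2$, and we give no bound on the counts or on their period. We do not propose the resulting methods as practical solvers.

Section 2 contains the notation and three lemmas. In Section 3 we prove the characterization and show that neither condition (I) nor overrelaxation can be dispensed with. Asynchronous iterations are treated in Section 4.

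## 2. Notation and preliminaries

In the proofs we take $b=0$, so that the iterates are the errors. The coordinate vectors are $e_1,\dots,e_n$, and $\iota=\sqrt{-1}$. For a set $U$ of indices, $A_U$ is the corresponding principal submatrix, and $\mathbb C^U$ (or $\mathbb R^U$) is the space of vectors supported on $U$. We write

$$\langle x,y\rangle=x^HAy,\qquad Q(x)=\langle x,x\rangle .$$

Orthogonality always refers to this form. A vector is *positive* or *negative* according to the sign of $Q(x)$.

A splitting $A=F-G$ is *P-regular* if $F^H+G$ is positive definite. For $T=F^{-1}G$ we have $A-T^HAT=(F^{-1}A)^H(F^H+G)(F^{-1}A)$, and so P-regularity gives

$$Q(Tx)<Q(x)\qquad\text{for all }x\ne0.\tag{2.1}$$

The inertia theorem for the Stein equation [7, Section 13.2] then yields the first of the following two known results.

**Theorem 2.1.** *The iteration matrix of a P-regular splitting of a nonsingular hermitian matrix $A$ has $\nu(A)$ eigenvalues of modulus greater than one and $n-\nu(A)$ of modulus less than one, counted with multiplicity.*

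**Theorem 2.2** ([3, Theorem 3.3]). *If $A$ is hermitian positive definite and the splittings (1.2) are P-regular, then Algorithm 1 converges for all weights and counts.*

Suppose that the diagonal $D$ of $A$ is positive. Choose an ordering of the unknowns and write $A=D+L+L^H$, with $L$ strictly lower triangular in that ordering. By an *SOR splitting* we mean one with

$$F=D\Omega^{-1}+L,\qquad \Omega=\operatorname{diag}(\omega_1,\dots,\omega_n),\qquad 0<\omega_i<2 .$$

It is P-regular, since $F^H+G=D(2\Omega^{-1}-I)$. Its iteration matrix $T(\Omega)$ results from applying, in the chosen order, the single relaxations

$$I-\frac{\omega_i}{a_{ii}}\,e_ie_i^TA,\qquad 1\le i\le n.\tag{2.2}$$

Replacing $A$ by $S^HAS$, with $S$ nonsingular and diagonal, replaces every $T(\Omega)$ by $S^{-1}T(\Omega)S$. We may therefore assume $D=I$. In that case $\lambda$ is an eigenvalue of $T(\Omega)$ if and only if

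$$\det\big((\lambda-1)\Omega^{-1}+I+\lambda L+L^H\big)=0.\tag{2.3}$$

We call $A$ *essentially real* if some such $S^HAS$ is real. A scaling can always make the entries on a spanning forest of the graph of $A$ real. It follows that $A$ is essentially real if and only if every cycle product $a_{i_1i_2}a_{i_2i_3}\cdots a_{i_si_1}$ is real; compare [5].

**Example 2.3.** The matrix $A$ below has eigenvalues $7,-2,-2$, and $T$ is its Gauss–Seidel iteration matrix:

$$A=\begin{bmatrix}1&3&3\\3&1&3\\3&3&1\end{bmatrix},\qquad T=\begin{bmatrix}0&-3&-3\\0&9&6\\0&-18&-9\end{bmatrix}.$$

We have $T^3+27T=0$. Hence two processors with counts $1$ and $3$ and weights $27/28$ and $1/28$ solve (1.1) in one step.

This example is an instance of polynomial acceleration of a divergent iteration; see, e.g., [4]. With positive weights, that device fails whenever $T$ has a real eigenvalue greater than one. Such an eigenvalue exists, for instance, for every SOR splitting of an indefinite tridiagonal matrix. Indeed, the determinant (2.3) is then that of the hermitian matrix $(\lambda-1)\Omega^{-1}+I+\sqrt\lambda\,(L+L^H)$, which equals $A$ for $\lambda=1$ and is positive definite for large $\lambda$. A general construction must therefore combine different splittings.

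We call a pair $\varepsilon=\{i,k\}$ of distinct indices *irrational* if

$$|a_{ik}|=\sqrt{a_{ii}a_{kk}}\,\cos\varphi_\varepsilon,\qquad 0<\varphi_\varepsilon<\pi/2,\qquad \varphi_\varepsilon/\pi\notin\mathbb Q .$$

Our hypothesis on $A$ is the following.

**(I)** *The irrational pairs are the edges of a connected graph on $\{1,\dots,n\}$.*

Among the hermitian matrices with a given irreducible zero pattern and positive principal minors of orders one and two, (I) fails only on a set of measure zero. The same is true among the real ones.

In the three lemmas below we use the following setting. The matrix $A$ has unit diagonal, and $\mathcal T$ is a spanning tree on $\{1,\dots,n\}$ such that $a_{ik}$ is real and $|a_{ik}|<1$ on each edge. We put $\mathbb K=\mathbb R$ if $A$ is real, and $\mathbb K=\mathbb C$ otherwise. Define

$$u\wedge v=(uv^H-vu^H)A,\qquad\text{so that}\qquad (u\wedge v)x=\langle v,x\rangle u-\langle u,x\rangle v .$$

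This operation is antisymmetric and bilinear over $\mathbb R$. Each matrix $K=u\wedge v$ satisfies $K^HA+AK=0$, and every $K$ with this property satisfies

$$[K,u\wedge v]=Ku\wedge v+u\wedge Kv.\tag{2.4}$$

For an edge $\varepsilon=\{i,k\}$ of $\mathcal T$ put $K_\varepsilon=e_i\wedge e_k$; its sign will not matter. The plane $V_\varepsilon$ spanned by $e_i$ and $e_k$ is positive definite, with orthonormal basis

$$f_1=e_i,\qquad f_2=(e_k-a_{ik}e_i)/\sqrt{1-a_{ik}^2}.\tag{2.5}$$

The matrix $K_\varepsilon$ is a nonzero real multiple of $f_1\wedge f_2$. Thus the matrices $\exp(tK_\varepsilon)$, $t\in\mathbb R$, are all the real rotations of $V_\varepsilon$ in this basis, extended by the identity on $V_\varepsilon^\perp$.

**Lemma 2.4.** *The real Lie algebra $\mathfrak g$ generated by the matrices $K_\varepsilon$ consists of all $K\in\mathbb K^{n\times n}$ with $K^HA+AK=0$ and $\operatorname{tr}K=0$.*

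*Proof.* The generators have these properties, and so do all elements of $\mathfrak g$. If $a_{ik},a_{km},a_{im}$ are real, then (2.4) gives

$$[e_i\wedge e_k,\;e_k\wedge e_m]=e_i\wedge e_m-a_{ik}\,e_k\wedge e_m-a_{km}\,e_i\wedge e_k .$$

Hence, if $U$ is the vertex set of a subtree and $A_U$ is real, then $e_i\wedge e_m\in\mathfrak g$ for all $i,m\in U$. This proves the lemma for real $A$.

Suppose that $A$ is not real, and take a maximal such $U$. There are an edge $\{i,k\}$ with $i\in U$, $k\notin U$, and an index $m\in U$ with $a_{km}\notin\mathbb R$. With the notation (2.5), write $e_m=a_{im}f_1+cf_2+h$, where $h$ is orthogonal to $f_1$ and $f_2$. Then $c\notin\mathbb R$. Put $Y=f_1\wedge f_2\in\mathfrak g$ and $Z=(\iota f_2)\wedge f_1$. We have

$$e_m\wedge e_i=-(\operatorname{Re}c)\,Y+(\operatorname{Im}c)\,Z+h\wedge f_1\in\mathfrak g .$$

Since $Yf_1=-f_2$, $Yf_2=f_1$ and $Yh=0$, the map $X\mapsto[Y,[Y,X]]$ multiplies these three terms by $0$, $-4$ and $-1$, respectively. Therefore $Z\in\mathfrak g$, and also $[Y,Z]=2\iota(f_1f_1^H-f_2f_2^H)A\in\mathfrak g$.

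For any index set $U$, let $\mathfrak u_U$ be the real span of the matrices $u\wedge v$ with $u,v\in\mathbb C^U$. It consists of the matrices $XA$ with $X$ skew-hermitian and supported on $U\times U$, and it is a Lie algebra of dimension $|U|^2$. Its traceless part has dimension $|U|^2-1$. We have just shown that $\mathfrak g$ contains this traceless part when $U$ is a certain edge. It remains to show that this property passes from a subtree $U$, with $|U|\ge2$, to $U'=U\cup\{k\}$, where $k\notin U$ is joined in $\mathcal T$ to some $i\in U$.

Now put $Y=e_i\wedge e_k$. For traceless $K\in\mathfrak u_U$, (2.4) gives

$$[K,Y]\equiv Ke_i\wedge e_k\pmod{\mathfrak u_U}.$$

The vectors $Ke_i$ include every $u\in\mathbb C^U$ orthogonal to $e_i$, as we see by taking $K=u\wedge e_i$. They also include $\iota e_i$. For this, take $K=\iota(e_ie_i^H-ff^H)A$, where $f$ is the vector $f_2$ of (2.5) for an edge at $i$ inside $U$. Using $Y$ itself as well, we find that $\mathfrak g\cap\mathfrak u_{U'}$ contains an element congruent to $u\wedge e_k$ for every $u\in\mathbb C^U$. This adds $2|U|$ dimensions.

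All elements $XA$ obtained so far have $X_{kk}=0$. Choose among them $Z\equiv(\iota e_i)\wedge e_k$. By (2.4) and $Ye_i=a_{ik}e_i-e_k$, the element $[Y,Z]=XA$ has $X_{kk}=-2\iota$. Hence

$$\dim(\mathfrak g\cap\mathfrak u_{U'})\ge(|U|^2-1)+2|U|+1=|U'|^2-1,$$

which completes the induction. $\square$

By (2.1), a P-regular iteration maps negative vectors to negative vectors. The next lemma shows how averaging destroys this property. It is the only place where two negative eigenvalues are needed.

**Lemma 2.5.** *Let $\nu(A)\ge2$. There are diagonal matrices $\Lambda,\Lambda'$, with entries in $[0,1]$, such that for any $\beta,\beta'>0$ one of the matrices*

$$M(t,t')=(1-\beta-\beta')I+\beta\exp(-t\Lambda A)+\beta'\exp(-t'\Lambda'A),\qquad t,t'\ge0,\tag{2.6}$$

*maps some negative vector of $\mathbb K^n$ to a positive vector.*

*Proof.* Let $J$ be a minimal index set such that $A_J$ is not positive semidefinite. By eigenvalue interlacing, $\nu(A_J)=1$. Moreover, $A_J$ is nonsingular. Otherwise we could subtract from a negative vector in $\mathbb K^J$ a multiple of a vector in $\ker A_J$, so as to cancel one entry without changing $Q$, contrary to minimality.

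Put $V=\mathbb K^J$. Then $\mathbb K^n=V\oplus V^\perp$, and since $\nu(A)\ge2$, there is a negative vector $x_0\in V^\perp$.

Let $\Lambda$ and $\Lambda'$ vanish outside $J$. On $J$, let the entries of $\Lambda$ equal one, and let those of $\Lambda'$ be distinct numbers in $(0,1]$. The matrix $\Lambda A$ is self-adjoint for $\langle\cdot,\cdot\rangle$ and vanishes on $V^\perp$. Its restriction to $V$ is similar to $\Lambda_J^{1/2}A_J\Lambda_J^{1/2}$. This restriction has one negative eigenvalue $-\mu$, and its other eigenvalues are positive.

An eigenvector $v\in V$ for $-\mu$ satisfies $Q(v)=-\mu\,v^H\Lambda_J^{-1}v<0$. Normalizing it so that $Q(v)=-1$, we obtain, for fixed $x$,

$$\exp(-t\Lambda A)x=-e^{\mu t}\langle v,x\rangle v+O(1),\qquad t\to\infty.\tag{2.7}$$

Define $\mu'$ and $v'$ from $\Lambda'$ in the same way.

A negative vector has at least two nonzero entries. If $v$ and $v'$ were parallel, $\Lambda'$ would be constant on their support, so they are not parallel. The vector $v'+\langle v,v'\rangle v\in V$ is thus nonzero and orthogonal to $v$. It is therefore positive, which means that $|\langle v,v'\rangle|>1$. After multiplying $v'$ by a scalar of modulus one, we have $\langle v,v'\rangle=-\gamma$ with $\gamma>1$. Then $Q(v-v')=2\gamma-2>0$.

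Take $x=v-v'+cx_0$, with $c>0$ so large that $x$ is negative. We have $\langle v,x\rangle=\gamma-1=-\langle v',x\rangle$. For large $N$, choose $t,t'\ge0$ with $\beta e^{\mu t}=\beta'e^{\mu't'}=N$. By (2.7),

$$M(t,t')x=-N(\gamma-1)(v-v')+O(1),$$

and this vector is positive when $N$ is large enough. $\square$

The first step in the next proof is a standard argument from control theory on Lie groups; see [6].

**Lemma 2.6.** *Let $\nu(A)\ge2$, and let $\mathcal S\subset\mathbb K^{n\times n}$ be a closed multiplicative semigroup. Suppose that $\mathcal S$ contains all the matrices (2.6), for some $\beta,\beta'>0$. Suppose also that, for each edge $\varepsilon$ of $\mathcal T$, there is $\beta_\varepsilon\in(0,1)$ such that $\mathcal S$ contains*

$$(1-\beta_\varepsilon)I+\beta_\varepsilon\exp(tK_\varepsilon),\qquad t\in\mathbb R.\tag{2.8}$$

*Then $0\in\mathcal S$.*

*Proof.* We have

$$\exp(tK_\varepsilon)=\lim_{N\to\infty}\Big((1-\beta_\varepsilon)I+\beta_\varepsilon\exp\frac{tK_\varepsilon}{\beta_\varepsilon N}\Big)^N\in\mathcal S .$$

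The matrices $K$ such that $\exp(tK)\in\mathcal S$ for all real $t$ form a real Lie algebra, by the formulas

$$e^{X+Y}=\lim_{N\to\infty}\big(e^{X/N}e^{Y/N}\big)^N,\qquad e^{[X,Y]}=\lim_{N\to\infty}\big(e^{X/N}e^{Y/N}e^{-X/N}e^{-Y/N}\big)^{N^2}.$$

By Lemma 2.4, $\mathcal S$ contains the identity component of the orthogonal group of $Q$ if $\mathbb K=\mathbb R$, and the special unitary group of $Q$ if $\mathbb K=\mathbb C$.

This group is transitive on the positive lines of $\mathbb K^n$, and also on the negative lines. Indeed, Witt's theorem gives an isometry taking one such line to another of the same sign. The isometry can be brought into the group by changing signs or phases in an orthogonal basis adapted to the line.

We claim that every $x\in\mathbb K^n$, $x\neq0$, is annihilated by some element of $\mathcal S$. Choose $t$ in (2.8) so that the rotation has angle $\pi$. The resulting matrix is $(1-2\beta_\varepsilon)I$ on $V_\varepsilon$ and the identity on $V_\varepsilon^\perp$. Its powers tend to the projection $\Pi_\varepsilon$ onto $V_\varepsilon^\perp$ along $V_\varepsilon$, so $\Pi_\varepsilon\in\mathcal S$. There are three cases.

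1. If $x$ is positive, move it into $V_\varepsilon$ by an element of the group, and apply $\Pi_\varepsilon$.
2. If $x$ is negative, move it to a multiple of the negative vector of Lemma 2.5. A matrix (2.6) then makes it positive, and case 1 applies.
3. If $Q(x)=0$, choose $i$ with $(Ax)_i\neq0$ and an edge $\varepsilon$ at $i$. Then $Q(\Pi_\varepsilon x)=-Q(x-\Pi_\varepsilon x)<0$, and case 2 applies.

Finally, let $X\in\mathcal S$ have minimal rank. If $X\ne0$, some $Y\in\mathcal S$ annihilates a nonzero vector in the range of $X$, and $YX$ has smaller rank. Hence $X=0$. $\square$

## 3. Convergence and divergence of non-stationary methods

The iteration matrices of Algorithm 1 are

$$T^{(l)}=\sum_{j=1}^r\alpha_jT_j^{\,q(l,j)},\qquad l=0,1,2,\dots.\tag{3.1}$$

Suppose that all the $T_j$ map into itself a nonempty closed convex set $C$ with $0\notin C$. Then so do the matrices (3.1), and the algorithm is not convergent for any weights or counts. Our first theorem finds such a set inside the Lorentz cone. The description of the maps preserving that cone by matrix inequalities goes back to Loewy and Schneider [9].

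**Theorem 3.1.** *Let $A$ be real, symmetric and nonsingular, with $\nu(A)=1$. Let the splittings (1.2) be real and P-regular, with $\det F_j>0$. Then Algorithm 1 is not convergent, whatever the weights and the counts.*

*Proof.* Choose coordinates $(\zeta,\tau)\in\mathbb R^{n-1}\times\mathbb R$ in which $Q=\|\zeta\|_2^2-\tau^2$. The set

$$C=\{(\zeta,\tau):\tau\ge(1+\|\zeta\|_2^2)^{1/2}\}$$

is closed and convex, and $\{Q\le-1\}=C\cup(-C)$. By (2.1) and connectedness, either $T_jC\subset C$ or $T_jC\subset-C$.

Suppose the latter. We show that $I-sT_j$ is nonsingular for $0\le s\le1$. If $x=sT_jx$ with $x\ne0$ real, then $s>0$ and $Q(x)=s^2Q(T_jx)<s^2Q(x)$. Hence $x$ is negative, and after scaling $x\in C$. But then $T_jx=x/s\notin-C$, a contradiction.

It follows that $\det(I-T_j)>0$. This is impossible, since $\det(I-T_j)=\det A/\det F_j<0$. Thus $T_jC\subset C$ for all $j$. $\square$

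To keep track of the number of processors in the next theorem, we call two pairs of indices *uncoupled* if $a_{ik}=0$ whenever $i$ lies in one pair and $k$ in the other. A set $\mathcal E$ of irrational pairs is *independent* if its members are pairwise uncoupled and the numbers $\pi$ and $\varphi_\varepsilon$, $\varepsilon\in\mathcal E$, are linearly independent over $\mathbb Q$. A single irrational pair is independent. Hence, under (I), one can always take $s=n-1$ below.

**Theorem 3.2.** *Let $A$ be nonsingular and hermitian, with positive diagonal and $\nu(A)\ge2$. Suppose that the edges of some spanning tree $\mathcal T$ are irrational pairs and can be partitioned into $s$ independent sets $\mathcal E_1,\dots,\mathcal E_s$. Let $r\ge s+2$, and let the weights be given. Then there are SOR splittings, all in the natural ordering, and counts $q(l,j)$, periodic in $l$, for which Algorithm 1 converges.*

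*Proof.* After a diagonal scaling, $A$ and $\mathcal T$ are as in the lemmas of Section 2. Take $\Lambda,\Lambda'$ from Lemma 2.5. For $0<\eta<1$ define $T_j(\eta)=T(\Omega_j)$ as follows.

- For $j\le s$, the entries of $\Omega_j$ are $2-\eta$ at the endpoints of the edges in $\mathcal E_j$, and $\eta$ elsewhere.
- $\Omega_{s+1}=\eta\Lambda+\eta^2I$ and $\Omega_{s+2}=\eta\Lambda'+\eta^2I$.
- For $j>s+2$, $\Omega_j=\eta I$.

Let $\mathcal Z_j$ be the set of matrices whose distance from $\{T_j(\eta)^q:q\ge1\}$ tends to zero as $\eta\to0$. This set is closed.

First let $j\le s$. By (2.2), $T_j(\eta)$ tends to a product $R_j$ of the reflections $I-2e_ie_i^TA$, where $i$ runs over the endpoints of the edges in $\mathcal E_j$. Hence all positive powers of $R_j$ belong to $\mathcal Z_j$.

The planes $V_\varepsilon$, $\varepsilon\in\mathcal E_j$, are mutually orthogonal. The matrix $R_j$ rotates each of them through $\pm2\varphi_\varepsilon$ in the basis (2.5), and it is the identity on their common orthogonal complement. By Kronecker's approximation theorem, the positive powers of $R_j$ approximate any prescribed angles simultaneously. In particular,

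$$\exp(tK_\varepsilon)\in\mathcal Z_j,\qquad \varepsilon\in\mathcal E_j,\quad t\in\mathbb R.\tag{3.2}$$

Next, (2.2) gives $T_{s+1}(\eta)=I-\eta\Lambda A+O(\eta^2)$, and similarly for $T_{s+2}(\eta)$. Taking $q=1+\lfloor t/\eta\rfloor$, we obtain

$$\exp(-t\Lambda A)\in\mathcal Z_{s+1},\qquad \exp(-t\Lambda'A)\in\mathcal Z_{s+2},\qquad t\ge0.\tag{3.3}$$

For $j>s+2$ we have $T_j(\eta)\to I$. Thus $I\in\mathcal Z_j$ for every $j$.

Let $\mathcal S_\eta$ be the set of finite products of matrices $\sum_j\alpha_jT_j(\eta)^{q_j}$, $q_j\ge1$. Let $\mathcal S$ consist of the matrices whose distance from $\mathcal S_\eta$ tends to zero as $\eta\to0$. Then $\mathcal S$ is a closed semigroup in $\mathbb K^{n\times n}$, and it contains $\sum_j\alpha_jZ_j$ whenever $Z_j\in\mathcal Z_j$.

Take all but one or two of the $Z_j$ equal to $I$. By (3.2) and (3.3), $\mathcal S$ contains the matrices (2.8), with $\beta_\varepsilon=\alpha_j$ for $\varepsilon\in\mathcal E_j$, and the matrices (2.6), with $\beta=\alpha_{s+1}$ and $\beta'=\alpha_{s+2}$. Lemma 2.6 gives $0\in\mathcal S$.

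Consequently, for every sufficiently small $\eta$, some finite product of iteration matrices has norm less than one. Fix such an $\eta$ and repeat the corresponding counts periodically. The resulting method converges. $\square$

For generic sparse matrices the number of processors need not grow with $n$. Suppose that each row has at most $d\ge2$ nonzero off-diagonal entries. An edge is then coupled to at most $2d(d-1)$ others. If $\pi$ and the angles on the tree are rationally independent, as they are outside a set of measure zero, a greedy coloring gives $s\le2d(d-1)+1$. Thus $2d^2$ processors suffice.

The remaining case needs no irrationality condition, but here the weights have to be chosen.

**Theorem 3.3.** *Let $A$ be nonsingular, irreducible and hermitian, with positive diagonal and $\nu(A)=1$. If $A$ is not essentially real, then Algorithm 1 converges with two processors, a suitable common SOR splitting, suitable weights, and suitable counts independent of $l$.*

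*Proof.* Assume $D=I$. Choose a shortest cycle whose product $c$ is not real. Its length $s$ is at least three. It has no chord, because a chord would divide it into two shorter cycles whose products multiply to a positive multiple of $c$. Number the unknowns so that the cycle is $1,2,\dots,s$, and use this ordering.

By Theorem 2.1, $T(\Omega)$ has exactly one eigenvalue $\lambda(\Omega)$ outside the unit disk, and the others lie in the open disk. The function $\lambda$ is continuous on the cube $(0,2)^n$. Since $\lambda(\eta I)\to1$ as $\eta\to0$, it is not constant. We claim that it takes a non-real value.

Suppose otherwise. Then $\lambda>1$ throughout the cube. There are two points, differing only in one coordinate $\omega_m$, at which $\lambda$ takes different values. Fix $\lambda_0$ strictly between these values. By continuity, for all values of the other coordinates in some open set, there is an $\omega_m$ with $\lambda(\Omega)=\lambda_0$. Put $B=\lambda_0L+L^H$ and

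$$p(z_1,\dots,z_n)=\det(\operatorname{diag}(z_1,\dots,z_n)+B)=gz_m+h,$$

where the polynomials $g,h$ do not involve $z_m$. By (2.3), with $z_i=1+(\lambda_0-1)/\omega_i$, the equation $gz_m+h=0$ has a real solution for all values of the other variables in a real open set. Therefore

$$g\bar h=\bar gh\tag{3.4}$$

identically, where the bar conjugates the coefficients.

The polynomials $g$ and $h$ are coprime. Otherwise $p$ would be a product of two nonconstant polynomials. Since $p$ has degree one in each variable, the factors would depend on complementary sets of variables. Take $z_i$ from one set and $z_k$ from the other. In $p$, the product of all the variables has coefficient one, and the products omitting only $z_i$ or only $z_k$ have coefficient zero. The factorization then forces the product omitting both to have coefficient zero. That coefficient is $-\lambda_0|a_{ik}|^2$, so $A$ would be reducible.

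By (3.4), $g$ divides $\bar g$. In both, the monomial of highest degree has coefficient one. Hence $g=\bar g$ and $h=\bar h$, and all principal minors of $B$ are real. However, since the cycle has no chord, the minor on $\{1,\dots,s\}$ is a real number plus

$$(-1)^{s-1}\big(\lambda_0c+\lambda_0^{s-1}\bar c\big).$$

This is not real, because $\lambda_0>1$ and $s\ge3$. The claim follows.

Follow a continuous argument of $\lambda(\Omega)$ along a path from $\Omega=0$ to a point where $\lambda$ is not real. It takes a value $\pm\pi/k$ for some integer $k\geq 2$, and at that point $\lambda^k<0$. Put $\alpha_1=|\lambda|^k/(1+|\lambda|^k)$ and $\alpha_2=1-\alpha_1$. The polynomial $\alpha_1z+\alpha_2z^{k+1}$ vanishes at $\lambda$ and maps the open unit disk into itself. Thus the counts $1$ and $k+1$ give an iteration matrix of spectral radius less than one. $\square$

We can now state the main result.

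**Theorem 3.4.** *Let $A$ be a nonsingular hermitian matrix with positive diagonal that satisfies (I). The following statements are equivalent.*

(a) *Algorithm 1 is not convergent for any number of processors, SOR splittings, weights and counts.*

(b) *$A$ is essentially real and $\nu(A)=1$.*

*Proof.* If (b) holds, scale $A$ to a real matrix. Its SOR splittings are real and have $\det F=\prod_i a_{ii}/\omega_i>0$, so Theorem 3.1 gives (a). If (b) fails, a convergent method is provided by Theorem 2.2 when $\nu(A)=0$, by Theorem 3.3 when $\nu(A)=1$, and by Theorem 3.2 when $\nu(A)\ge2$. $\square$

The next result shows that Theorem 3.4 becomes false if overrelaxation is forbidden, or if (I) is replaced by irreducibility.

**Proposition 3.5.** *Let $A$ be real, symmetric and nonsingular, with unit diagonal and nonpositive off-diagonal entries. Let (1.2) be SOR splittings, and suppose that one of the following holds.*

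(a) *All relaxation parameters are at most one.*

(b) *Each off-diagonal entry is either at most $-1$ or of the form $-\cos(\pi/m)$ with an integer $m\ge2$.*

*Then, for any weights and counts, Algorithm 1 converges if and only if $A$ is positive definite.*

*Proof.* Sufficiency is Theorem 2.2. Let $A$ be indefinite, and put $x_0=-A^{-1}(1,\dots,1)^T$. This vector has a positive entry. Otherwise $-x_0\ge0$ and $A(-x_0)>0$, which would make $A$ a nonsingular M-matrix, and hence positive definite [1, Chapter 6]. It is therefore enough to find a nonempty closed convex subset of $\{x:x\ge x_0\}$ that is invariant under the relaxations (2.2).

In case (a), take $\{x:x\ge x_0,\ Ax\le0\}$. On this set, a relaxation adds a nonnegative multiple of $e_i$ to $x$. It multiplies $(Ax)_i$ by $1-\omega_i\geq0$ and does not increase the other entries of $Ax$.

In case (b), the reflections $\sigma_i=I-2e_ie_i^TA$ give a geometric representation of a Coxeter group. For every reduced word $\sigma_{i_1}\cdots\sigma_{i_k}$, the vector $\sigma_{i_1}\cdots\sigma_{i_{k-1}}e_{i_k}$ is entrywise nonnegative [2, Proposition 4.2.5]. Since $\sigma_ix_0=x_0+2e_i$, a reduced word satisfies

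$$\sigma_{i_1}\cdots\sigma_{i_k}x_0-x_0=2\sum_{m=1}^k\sigma_{i_1}\cdots\sigma_{i_{m-1}}e_{i_m}\ge0 .$$

Take the closed convex hull of the orbit of $x_0$. It is invariant because each matrix (2.2) is a convex combination of $I$ and $\sigma_i$. $\square$

**Example 3.6.** Let $A=\delta I-N$, where $N$ is the adjacency matrix of the $4\times4$ grid. This is a five-point Helmholtz matrix. The eigenvalues of $N$ greater than one are $\sqrt5+1$, $\sqrt5$ (twice) and $\sqrt5-1$. Let $\delta>1$ be rational, so that $A$ is nonsingular.

The only rational values of the cosine at rational multiples of $\pi$ are $0,\pm\frac12,\pm1$; see [11]. Hence (I) holds unless $\delta=2$. When $\delta=2$, Proposition 3.5(b) applies to $A/2$. We obtain the following table.

| Rational $\delta$ | $\nu(A)$ | Convergent SOR multisplitting methods |
|---|---|---|
| $\delta>\sqrt5+1$ | $0$ | all |
| $\sqrt5<\delta<\sqrt5+1$ | $1$ | none |
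| $1<\delta<\sqrt5$, $\delta\ne2$ | $3$ or $4$ | some, and each of them uses overrelaxation |
| $\delta=2$ | $3$ | none |

## 4. Asynchronous iterations

We now consider the asynchronous model of [3, Section 4], with scalar weights $0<\alpha_j\le1$ that need not add to one. The *schedule* $\{j_l\}_{l\ge1}$ names the processor that makes the $l$th update. That processor works from the iterate produced by its own previous update. Accordingly, let $p(l)$ be the largest index $p<l$ with $j_p=j_l$, and put $p(l)=0$ if there is none.

**Algorithm 2** (Asynchronous non-stationary multisplitting). Given $x^{(0)}$ and counts $q(l)\ge1$, compute for $l=1,2,\dots$

$$x^{(l)}=(1-\alpha_{j_l})\,x^{(l-1)}+\alpha_{j_l}P_{j_l}^{\,q(l)}x^{(p(l))}.\tag{4.1}$$

By [3, Theorem 4.1], this algorithm converges if $A$ is positive definite, the splittings are P-regular and $l-p(l)$ is bounded.

Each update (4.1) is a convex combination, so the iterates stay in any convex set that contains $x^{(0)}$ and is invariant under all the $T_j$. The divergence statements of Theorem 3.1 and Proposition 3.5 therefore hold for Algorithm 2 with every schedule. Theorem 3.2 has the following counterpart.

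**Theorem 4.1.** *Let $A$ and $r$ satisfy the hypotheses of Theorem 3.2. Let weights $0<\alpha_j<1$ be given, together with a periodic schedule in which every processor occurs. Then there are SOR splittings and periodic counts for which Algorithm 2 converges.*

*Proof.* We use the matrices $T_j(\eta)$ and the sets $\mathcal Z_j$ from the proof of Theorem 3.2. Call one period of the schedule a *round*, and let $k$ be its last processor. Between rounds, the state is $y=(y_1,\dots,y_r)\in\mathbb C^{nr}$, where $y_j$ is the last iterate produced by processor $j$. Initially all the $y_j$ equal $x^{(0)}$. The current iterate is $y_k$.

For given $\eta$ and counts, a round acts on the state by a matrix. Let $\mathcal B$ be the set of matrices whose distance from the finite products of these round matrices tends to zero as $\eta\to0$. It is a closed semigroup.

For $Z_j\in\mathcal Z_j$, let $B(Z_1,\dots,Z_r)$ be the matrix of a round in which $T_j^{q(l)}$ is replaced by $Z_j$ at the first update of processor $j$, and by $I$ at its other updates. Since $I\in\mathcal Z_j$, this matrix belongs to $\mathcal B$.

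We have $B(I,\dots,I)=W\otimes I$, where $W$ is row stochastic. Because $\alpha_j<1$ for all $j$, the vector $y_k$ enters every iterate of the round with a positive coefficient, and every $y_j$ enters the last iterate with a positive coefficient. Thus the $k$th column and the $k$th row of $W$ are positive, and $W^2>0$. By the Perron–Frobenius theorem, $W^N\to\mathbf 1w^T$, where $\mathbf 1=(1,\dots,1)^T$, $w>0$ and $w^T\mathbf 1=1$.

Put $E=\mathbf 1\otimes I$ and $R=w^T\otimes I$. Then $ER\in\mathcal B$ and $RE=I$. Hence

$$\mathcal S=\{Z\in\mathbb K^{n\times n}:EZR\in\mathcal B\}$$

is a closed semigroup. It contains $RB(Z_1,\dots,Z_r)E$, since $ER\,B(Z_1,\dots,Z_r)\,ER\in\mathcal B$.

Start the round $B(Z_1,\dots,Z_r)$ from the state $Ex$. Every processor reads $x$ at its first update. Hence every iterate is a convex combination of $x,Z_1x,\dots,Z_rx$, with coefficients depending only on the weights and the schedule. In the last iterate each $Z_jx$ has a positive coefficient. Therefore

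$$RB(Z_1,\dots,Z_r)E=\beta_0I+\sum_{j=1}^r\beta_jZ_j,$$

with fixed numbers $\beta_0\ge0$ and $\beta_1,\dots,\beta_r>0$ that add to one.

By (3.2) and (3.3), $\mathcal S$ satisfies the hypotheses of Lemma 2.6. Hence $0\in\mathcal S$, and so $0\in\mathcal B$. For small $\eta$, some finite product of round matrices has norm less than one. Repeating its counts periodically gives a convergent method. $\square$

**Corollary 4.2.** *Let $A$ be real, symmetric and nonsingular, with positive diagonal, and suppose that (I) holds. Let $r\ge n+1$, and let the weights and the schedule be as in Theorem 4.1. Then Algorithm 2 converges for some SOR splittings and counts if and only if $\nu(A)\ne1$.*

*Proof.* Use [3, Theorem 4.1] when $\nu(A)=0$, the invariant set of Theorem 3.1 when $\nu(A)=1$, and Theorem 4.1 above when $\nu(A)\ge2$. $\square$
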